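# A Short Proof of the Lower Eigenvalue Bound for Matching Schur Complement Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract** The matching strategy preconditions a Schur complement $S=XX^\top+YY^\top$ by $\widehat S=(X+Y)(X+Y)^\top$. Pearson and Gondzio showed that, for real $X$, $Y$ and invertible $S$, $\widehat S$, the eigenvalues of $\widehat S^{-1}S$ are real and at least $\frac12$. We obtain both conclusions from a single formula for an eigenvalue, using only the definition of an eigenvector and the parallelogram law, and assuming only that $\widehat S$ is invertible. The same normalization of the eigenvector handles inexact matching. It gives a short proof, with a better constant, of the lower bound for their interior point Schur complement approximation, whenever that approximation is invertible.

**Keywords** Preconditioning · Schur complement · Matching strategy · Interior point methods · PDE-constrained optimization

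## 1 Introduction

The subject of this note is an eigenvalue bound used in the iterative solution of PDE-constrained optimization problems. Block preconditioners for such problems require an approximation of a Schur complement [2], which often has the form of the first matrix in

$$S=XX^\top+YY^\top,\qquad \widehat S=(X+Y)(X+Y)^\top,\qquad X,Y\in\mathbb R^{m\times n}. \tag{1}$$

The *matching strategy* replaces it by the second matrix, which is available in factorized form.

Pearson and Wathen introduced this strategy for Poisson control [5] and extended it to convection-diffusion control [6], proving that the eigenvalues of $\widehat S^{-1}S$ lie in $[\frac12,1]$ for these problems; see also [7]. Pearson and Gondzio [3, Theorem 1] showed that the lower bound holds for all invertible matrices of the form (1). In [3, Lemma 2] they deduced a bound for their interior point preconditioner, in which the matching is only approximate. That approach is extended to problems with sparsity terms in [4].

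The existing proofs of the bound $\frac12$ are already short. The proof in [3] establishes that both matrices are positive definite, passes from eigenvalues to a Rayleigh quotient over real vectors, and estimates the quotient by completing a square. The shortest version known to us is that of Porcelli, Simoncini and Tani [8, proof of Proposition 4.4]. They reduce to $Y=I$ and estimate the Rayleigh quotient through the identity

$$2(WW^\top+I)-(W+I)(W+I)^\top=(W-I)(W-I)^\top .$$

Both arguments rely on the theory of symmetric definite eigenproblems to know that the eigenvalues are real and are values of the quotient.

Here we dispense with that theory and with the estimation of a quotient. Once an eigenvector is suitably scaled, its eigenvalue *equals* $\frac12$ plus half a squared norm. The ingredients are not new: the parallelogram law is the identity behind [3] and [8], and multiplying by the conjugate of an eigenvector is the textbook way to show that Hermitian matrices have real eigenvalues [1]. For [3, Theorem 1] the gain is therefore a modest one, in steps and prerequisites rather than in the underlying identity. It is larger for [3, Lemma 2], whose decomposition of nested quotients is replaced by two short chains of inequalities that also improve the constant.

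Section 2 introduces the matrices arising from the interior point method. Section 3 contains the proofs, beginning with the main theorem, which is independent of Section 2. Section 4 concludes.

## 2 Preconditioning for the Newton system

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf v^*$ is the conjugate transpose of $\mathbf v$. For real symmetric $P$ and $Q$, we write $P\preceq Q$ if $Q-P$ is positive semidefinite.

Let $M\in\mathbb R^{N\times N}$ be a symmetric positive definite mass matrix, $K\in\mathbb R^{N\times N}$ an arbitrary discretized PDE operator, and $\beta>0$. Let $D_y$, $D_u$ be nonnegative diagonal matrices, which arise from the barrier terms. Each interior point step in [3] involves the matrix

$$\begin{bmatrix}A&0&K^\top\\0&B&-M\\K&-M&0\end{bmatrix},\qquad A=M+D_y,\quad B=\beta M+D_u .$$

Eliminating the first two, or the last two, blocks of unknowns gives, up to sign, the Schur complements

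$$S_1=KA^{-1}K^\top+MB^{-1}M,\qquad S_2=K^\top M^{-1}BM^{-1}K+A. \tag{2}$$

Put $\Delta_A=\operatorname{diag}(A)$, $\Delta_B=\operatorname{diag}(B)$ and $\widehat M=M\Delta_B^{-1/2}\Delta_A^{1/2}$. With the same sign convention, the approximations proposed in [3] are

$$\widehat S_1=(K+\widehat M)A^{-1}(K+\widehat M)^\top,\qquad \widehat S_2=(K+\widehat M)^\top M^{-1}BM^{-1}(K+\widehat M). \tag{3}$$

Since $\widehat M$ is built from the diagonals of $A$ and $B$, these are in general not exact matchings of the form (1).

## 3 Eigenvalue bounds

### 3.1 Exact matching

We begin with the main result, which is [3, Theorem 1] without the assumption that $S$ is invertible.

**Theorem 1** *Let $S$ and $\widehat S$ be given by (1), with $\widehat S$ invertible. Then every eigenvalue $\lambda$ of $\widehat S^{-1}S$ is real and satisfies $\lambda\ge\frac12$.*

*Proof* Let $S\mathbf v=\lambda\widehat S\mathbf v$ with $\mathbf 0\ne\mathbf v\in\mathbb C^m$. As $\widehat S\mathbf v\neq\mathbf 0$, we can scale $\mathbf v$ so that $\mathbf v^*\widehat S\mathbf v=\|(X+Y)^\top\mathbf v\|^2=1$. By the parallelogram law,

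$$\lambda=\mathbf v^*S\mathbf v=\|X^\top\mathbf v\|^2+\|Y^\top\mathbf v\|^2=\tfrac12+\tfrac12\|(X-Y)^\top\mathbf v\|^2. \qquad\square$$

Several observations follow.

- The proof uses no spectral theorem, matrix square root or variational characterization of eigenvalues. The invertibility of $S$ is a consequence, since zero is not an eigenvalue.
- The one remaining ingredient cannot be avoided. For $m=1$ the theorem states that $\|\mathbf x+\mathbf y\|^2\le2\|\mathbf x\|^2+2\|\mathbf y\|^2$ for real vectors with $\mathbf x+\mathbf y\ne\mathbf 0$, so every proof must establish this inequality.
- The formula also settles equality: an eigenvalue is $\frac12$ exactly when its eigenvector satisfies $X^\top\mathbf v=Y^\top\mathbf v$.
- If $\widehat S-S=XY^\top+YX^\top$ is positive semidefinite, then $\lambda=\mathbf v^*S\mathbf v\le\mathbf v^*\widehat S\mathbf v=1$. Taking $X=KM^{-1/2}$ and $Y=\beta^{-1/2}M^{1/2}$ gives $\widehat S-S=\beta^{-1/2}(K+K^\top)$. This recovers the upper bound of [3, Lemma 1], for $D_y=D_u=0$ and $K+K^\top\succeq0$.

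### 3.2 Inexact matching

We next allow the preconditioner to contain a substitute $Z$ for $Y$. The same normalization applies, and the triangle inequality takes the place of the parallelogram law.

**Theorem 2** *Let $X$, $Y$, $Z$ be real matrices with $m$ rows, with $X$ and $Z$ of equal size, and suppose that $ZZ^\top\preceq\kappa YY^\top$ for some $\kappa>0$. Let*

$$S=XX^\top+YY^\top,\qquad\widehat S=(X+Z)(X+Z)^\top,$$

*with $\widehat S$ invertible. Then every eigenvalue $\lambda$ of $\widehat S^{-1}S$ is real and satisfies $\lambda\ge1/(1+\kappa)$.*

*Proof* Scale an eigenvector $\mathbf v\in\mathbb C^m$ so that $\|(X+Z)^\top\mathbf v\|=1$. As before, $\lambda=\|X^\top\mathbf v\|^2+\|Y^\top\mathbf v\|^2$, which is real. The triangle inequality, the hypothesis on $Z$, and the Cauchy–Schwarz inequality in $\mathbb R^2$ give

$$1\le\|X^\top\mathbf v\|+\|Z^\top\mathbf v\|\le\|X^\top\mathbf v\|+\sqrt\kappa\,\|Y^\top\mathbf v\|\le\sqrt{(1+\kappa)\lambda}. \qquad\square$$

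This proof does not use Theorem 1, which is the case $Z=Y$, $\kappa=1$. The constant is best possible for every $\kappa$: the scalars $X=1$, $Y=\sqrt\kappa$, $Z=\kappa$ give $S=1+\kappa$ and $\widehat S=(1+\kappa)^2$.

### 3.3 Application to the interior point method

Let $c_1$ and $c_2$ be the smallest and largest eigenvalues of $[\operatorname{diag}(M)]^{-1}M$, so that $c_1\operatorname{diag}(M)\preceq M\preceq c_2\operatorname{diag}(M)$. Comparing diagonal entries shows that $0<c_1\le1\le c_2$. These inequalities therefore survive the addition of a nonnegative diagonal matrix, and in particular

$$c_1\Delta_A\preceq A,\qquad B\preceq c_2\Delta_B. \tag{4}$$

**Corollary 1** *Let $S_j$ and $\widehat S_j$ be given by (2) and (3), with $K+\widehat M$ invertible. Then, for $j=1,2$, every eigenvalue $\lambda$ of $\widehat S_j^{-1}S_j$ is real and satisfies*

$$\lambda\ge\frac{c_1}{c_1+c_2}.$$

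*Proof* Both $\widehat S_1$ and $\widehat S_2$ are invertible, and we apply Theorem 2 with $\kappa=c_2/c_1$.

For $j=1$, take $X=KA^{-1/2}$, $Y=MB^{-1/2}$ and $Z=\widehat MA^{-1/2}$. Inversion reverses the order $\preceq$ on positive definite matrices [1, Section 7.7], so (4) gives

$$ZZ^\top=\widehat MA^{-1}\widehat M^\top\preceq c_1^{-1}\widehat M\Delta_A^{-1}\widehat M^\top=c_1^{-1}M\Delta_B^{-1}M\preceq\kappa MB^{-1}M=\kappa YY^\top .$$

For $j=2$, take $X=K^\top M^{-1}B^{1/2}$, $Y=A^{1/2}$ and $Z=\widehat M^\top M^{-1}B^{1/2}$. Then (4) gives

$$ZZ^\top=\Delta_A^{1/2}\Delta_B^{-1/2}B\,\Delta_B^{-1/2}\Delta_A^{1/2}\preceq c_2\Delta_A\preceq\kappa A=\kappa YY^\top. \qquad\square$$

For $j=1$, and under the same invertibility assumption, [3, Lemma 2] gives $\lambda\ge c_1/(2c_2)$. Corollary 1 implies this bound, and improves it strictly unless $M$ is diagonal. For $Q1$ elements on a uniform two-dimensional mesh, $c_1\ge\frac14$ and $c_2\le\frac94$ [9], so the guaranteed lower bound rises from $\frac1{18}$ to $\frac1{10}$. We do not claim that the constant in Corollary 1 is optimal for mass matrices.

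**Remark 1** The proof uses only (4) and the fact that the coupling matrix $M$ in (2) and (3) is symmetric and invertible. It therefore also covers the time-dependent approximations of [3, Section 4.2], provided that they are invertible. There $K$ becomes the space-time operator, and the coupling matrix is block diagonal with blocks $\tau M$, where $\tau>0$ is the time-step. The matrices $A$ and $B$ are block diagonal, each block being a positive multiple of $M$ plus a nonnegative diagonal matrix. Hence (4) holds with the same $c_1$ and $c_2$.

## 4 Concluding remarks

When the matching preconditioner is invertible, an eigenvector can be scaled so that its eigenvalue is $\|X^\top\mathbf v\|^2+\|Y^\top\mathbf v\|^2$. The theorem of Pearson and Gondzio then follows from the parallelogram law. Their bound for the practical preconditioner follows, with a better constant, from the triangle inequality and (4). These arguments give no upper bound that is uniform in the barrier matrices $D_y$ and $D_u$, and such a bound would be needed for a complete convergence estimate.

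## References

1. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd edition, Cambridge University Press, 2013.
2. M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM Journal on Scientific Computing, 21, pp.1969–1972, 2000.
3. J. W. Pearson and J. Gondzio, *Fast interior point solution of quadratic programming problems arising from PDE-constrained optimization*, Numerische Mathematik, 137(4), pp.959–999, 2017.
4. J. W. Pearson, M. Porcelli, and M. Stoll, *Interior point methods and preconditioning for PDE-constrained optimization problems involving sparsity terms*, arXiv:1806.05896, 2018.
5. J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numerical Linear Algebra with Applications, 19, pp.816–829, 2012.
6. J. W. Pearson and A. J. Wathen, *Fast iterative solvers for convection-diffusion control problems*, Electronic Transactions on Numerical Analysis, 40, pp.294–310, 2013.
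7. J. W. Pearson and A. J. Wathen, *Matching Schur complement approximations for certain saddle-point systems*. In: *Contemporary Computational Mathematics – A Celebration of the 80th Birthday of Ian Sloan*, Springer, pp.1001–1016, 2018.
8. M. Porcelli, V. Simoncini, and M. Tani, *Preconditioning of active-set Newton methods for PDE-constrained optimal control problems*, SIAM Journal on Scientific Computing, 37(5), pp.S472–S502, 2015. Numbering as in arXiv:1407.1144.
9. A. J. Wathen, *Realistic eigenvalue bounds for the Galerkin mass matrix*, IMA Journal of Numerical Analysis, 7(4), pp.449–457, 1987.
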